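# Minimax Learning Rates of Spectral Regularization Algorithms with Nonuniversal Kernels

Claude

*Autonomous unpublished manuscript*

When a kernel space is not dense in $L^2$, spectral regularization algorithms estimate the projection of the regression function onto its closure. This projection can be unbounded although the outputs are bounded. We determine the minimax rate for estimating it under a general prior condition and a general capacity condition, and we show that spectral algorithms attain this rate. For smoothness $0<r<1/2$ and capacity exponent $0<\gamma<1$, the squared error in the worst case over kernels has order $m^{-2r/(1+2r\gamma)}$. This is polynomially slower than the classical rate $m^{-2r/(2r+\gamma)}$. We also find the exact rates for partially linear kernels, for additive Sobolev kernels, and under an embedding condition.

## 1. Introduction

This paper asks how fast the best approximation of a regression function from a kernel space can be learned.

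Let $\rho$ be a distribution on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from $\rho$. Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_K$. We write $K_x=K(\cdot,x)$, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

The target is the orthogonal projection $f^+$ of $f_\rho$ onto the closure $\overline{\mathcal H_K}$ in $L^2_{\rho_X}$. With $\mathcal E(f)=\int(f(x)-y)^2d\rho$, we have
$$\mathcal E(f)-\mathcal E(f^+)=\|f-f^+\|_\rho^2,\qquad f\in\overline{\mathcal H_K}.\tag{1.1}$$
All rates below refer to this squared norm.

**Definition 1.1.** Borel functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, form a *regularization* if, for some $D\ge1$ and all $\sigma,\lambda$,
$$(\sigma+\lambda)|g_\lambda(\sigma)|\le D,\qquad |1-\sigma g_\lambda(\sigma)|\sqrt{\sigma+\lambda}\le D\sqrt\lambda .\tag{1.2}$$

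The corresponding spectral algorithm is
$$f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})\frac1m\sum_{i=1}^my_iK_{x_i},\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}.$$
After a change of parameter, (1.2) holds for every regularization of [1, 2] with qualification at least $1/2$. Examples are least squares regularization $1/(\sigma+\lambda)$, coefficient regularization $\sigma/(\sigma^2+\lambda^2)$, Landweber iteration and spectral cut-off.

Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$. We use the prior condition of Zhu and Sun [1],
$$f^+=\varphi(L_K)h_0,\qquad\|h_0\|_\rho\le R.\tag{1.3}$$
Here $\varphi$ is continuous and nondecreasing on $[0,1]$ and vanishes only at $0$. We assume that $\varphi(t)/\sqrt t$ is nonincreasing, so that $f^+$ need not belong to $\mathcal H_K$. Operator monotonicity is not required. Put
$$\psi(t)=\min\{M^2,R^2\varphi(t)^2\}.$$
We normalize by $M\le R\varphi(1)$, so that $\psi(1)=M^2$. If this fails, one can enlarge $R$ in the upper bounds and reduce $M$ in the lower bounds, which changes only constants.

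For a probability measure $\nu$ on $X$, let $T_\nu=\int K_x\otimes K_x\,d\nu$ and define
$$\mathcal N_\nu(\lambda)=\operatorname{tr}\big(T_\nu(T_\nu+\lambda)^{-1}\big),\qquad\mathcal N=\mathcal N_{\rho_X},\qquad\mathcal N_K^*=\sup_\nu\mathcal N_\nu .$$

To describe earlier work, take $\varphi(t)=t^r$ and $\mathcal N(\lambda)=O(\lambda^{-\gamma})$. For $r\ge1/2$ the minimax rate is $m^{-2r/(2r+\gamma)}$ [3, 4]. For $r<1/2$, Zhu and Sun obtained $m^{-r}$ without a capacity condition. They noted that leave-one-out analysis [5] gives the better rate $m^{-2r/(1+2r)}$ for least squares regularization.

The sharper results proved since then for $r<1/2$ restrict $f_\rho-f^+$. The works [6–9] put the prior condition on $f_\rho$ itself, which forces $f_\rho=f^+$. The constants of Lin and Rosasco [10] depend on $\|f^+\|_\infty$. Lin, Rudi, Rosasco and Cevher [11] obtain $m^{-2r/\max\{1,2r+\gamma\}}$, up to a logarithm, under the additional assumption
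$$\int(f_\rho-f^+)^2\,K_x\otimes K_x\,d\rho_X\preceq B^2T_{\rho_X}.\tag{1.4}$$
A similar assumption is made in [12]. It does not follow from $|y|\le M$ and (1.3).

Our first result needs no such assumption.

**Theorem 1.2.** *Assume (1.3), let $0<\lambda\le1$, and put*
$$W(\lambda)=\sup_{0<t\le1}\frac{\psi(t)}t\min\{\mathcal N(\lambda),\mathcal N_K^*(\lambda/t)\},\qquad\mathcal B(\lambda)=\psi(\lambda)+\frac{W(\lambda)}m .$$
*There is an absolute constant $C$ with the following properties.*

(i) *For least squares regularization and $m\lambda\ge1$, we have $E\|f_{\mathbf z}^\lambda-f^+\|_\rho^2\le C\mathcal B(\lambda)$.*

(ii) *For any regularization, $0<\delta<1$ and $m\lambda\ge10\log(9m/\delta)$, we have $\|f_{\mathbf z}^\lambda-f^+\|_\rho^2\le CD^2\mathcal B(\lambda)$ with confidence $1-\delta$. The same bound holds in expectation if $m\lambda\ge40\log(2m)$.*

The term $W$ has a simple meaning. On a set of probability $t$, the square of $f^+$ can be as large as $\psi(t)/t$, and the residual $y-f^+(x)$ acts there as noise. The minimum bounds the number of degrees of freedom that such a set can carry.

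Our main result shows that this effect limits every estimator. We say that $K$ has *order* $\beta\in(0,1]$ if $\mathcal N_K^*(\lambda)\le A\lambda^{-\beta}$ for some $A\ge1$ and all $\lambda>0$. Since $\mathcal N_K^*(\lambda)\le1/\lambda$, every kernel has order $1$.

**Example 1.3.** Let $X$ be the unit ball of $\ell^2$, $K(x,x')=\langle x,x'\rangle$ and $\beta=1$. This is regression over a Hilbert space, as in [10, 11]. It contains every other kernel through the map $x\mapsto K_x$.

**Example 1.4 (partially linear kernels).** Let $K_0$ be any kernel on a space $U$, bounded by $1$, with $\mathcal N_{K_0}^*(\lambda)\asymp\lambda^{-\beta}$ on $(0,1]$ for some $0<\beta<1$. On $[-1,1]\times U$ put
$$K((t,u),(t',u'))=\tfrac12\big(tt'+K_0(u,u')\big).$$
A Sobolev kernel $K_0$ of smoothness $s>d/2$ on a $d$-dimensional cube qualifies with $\beta=d/(2s)$, by the classical entropy estimates [6, 13].

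**Example 1.5 (additive kernels).** Let $K_0$ be a Sobolev kernel of smoothness $s>1/2$ on $[-1,1]$, bounded by $1$. On $[-1,1]^2$ put $K=\frac12(K_0(t,t')+K_0(u,u'))$ and $\beta=1/(2s)$. Then $f^+$ is the best additive approximation of $f_\rho$.

The last two kernels have order $\beta$, because $\operatorname{tr}(L(L+\lambda)^{-1})$ is subadditive in the positive operator $L$.

Let $\mathfrak n$ be continuous and nonincreasing on $(0,1]$, with $\mathfrak n(1)=1$ and $\lambda^\beta\mathfrak n(\lambda)$ nondecreasing. Fix $Q\ge4$. Let $\mathcal P$ be the class of all $\rho$ that satisfy $|y|\le M$, (1.3) and
$$\mathcal N(\lambda)\le Q\,\mathfrak n(\lambda),\qquad0<\lambda\le1.\tag{1.5}$$
In Example 1.5 we take $\mathfrak n(\lambda)=\lambda^{-\beta}$ and $Q\ge A$, so that the marginal is arbitrary. The minimax risk over all estimators is
$$\mathcal R_m(\mathcal P)=\inf_{\hat f}\sup_{\rho\in\mathcal P}E\|\hat f-f^+\|_\rho^2 .$$
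Define $V$ and $\lambda_m\in[1/m,1]$ by
$$V(\lambda)=\max_{\lambda\le t\le\lambda\mathfrak n(\lambda)^{1/\beta}}\frac{\psi(t)}t\Big(\frac t\lambda\Big)^\beta,\qquad m\,\psi(\lambda_m)=V(\lambda_m).\tag{1.6}$$
A solution exists by continuity, since $V(\lambda)\ge\psi(\lambda)/\lambda$ and $V(1)=\psi(1)$.

**Theorem 1.6.** *For every kernel of order $\beta$, least squares regularization with $\lambda=\lambda_m$ has risk at most $C\psi(\lambda_m)$ on $\mathcal P$. Any regularization has risk at most $CD^2\psi(\lambda_m)$ if $m\lambda_m\ge40\log(2m)$. For every kernel in Examples 1.3–1.5 and every $m\ge1$,*
$$c\,\psi(\lambda_m)\le\mathcal R_m(\mathcal P)\le C\,\psi(\lambda_m).$$
*The constants $c,C>0$ depend only on $K$ and $Q$, and not on $m,M,R,\varphi,\mathfrak n$.*

For $\beta=1$, equation (1.6) reads
$$m\lambda\,\psi(\lambda)=\psi\big(\lambda\,\mathfrak n(\lambda)\big).$$
It replaces the classical balance $m\psi(\lambda)=M^2\mathfrak n(\lambda)$ and gives the rate $m^{-2r/(1+2r\gamma)}$.

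The closest earlier lower bounds are finite dimensional. Shamir [14] showed that the norm of the best linear predictor enters the risk even for bounded outputs. Vaškevičius and Zhivotovskiy [15] showed that correlation between residuals and leverage can make constrained least squares worse than nonlinear predictors. The same mechanism is at work here. We find its exact size under (1.3) and prove a matching bound for all estimators.

Section 2 collects the lemmas. Section 3 proves Theorems 1.2 and 1.6. Section 4 gives explicit rates and treats embedding conditions and individual distributions.

## 2. Some Lemmas

Write $T=T_{\rho_X}$, so that $\langle f,Tf\rangle_K=\|f\|_\rho^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $L_K$. The eigenfunctions $e_i$ form an orthonormal basis of $\overline{\mathcal H_K}$. They can be chosen so that the $\sqrt{\sigma_i}e_i$ are orthonormal eigenvectors of $T$ in $\mathcal H_K$. Bessel's inequality gives
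$$\sum_i\sigma_ie_i(x)^2\le1,\qquad\sum_i\frac{\langle f,e_i\rangle_\rho^2}{\sigma_i}\le\|f\|_K^2 .\tag{2.1}$$

The *leverage* $\ell_\lambda(x)=\langle K_x,(T+\lambda)^{-1}K_x\rangle_K$ is at most $1/\lambda$ and has mean $\mathcal N(\lambda)$. If $\nu$ is a probability measure with $t\nu\le\rho_X$, then $T\succeq tT_\nu$. Hence
$$t\int\ell_\lambda\,d\nu\le\operatorname{tr}\big(tT_\nu(tT_\nu+\lambda)^{-1}\big)=\mathcal N_\nu(\lambda/t).\tag{2.2}$$
Since $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing,
$$\psi(s)\le(1+s/t)\,\psi(t),\qquad0<s,t\le1.\tag{2.3}$$

Expand $f^+=\sum c_ie_i$. From $\|f^+\|_\rho\le M$ and (1.3) we get
$$\sum_i c_i^2/\psi(\sigma_i)\le2.\tag{2.4}$$
Let $f_\lambda=(T+\lambda)^{-1}E(yK_x)=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}c_ie_i$. By (2.3) and (2.4),
$$\|f_\lambda-f^+\|_\rho^2+\lambda\|f_\lambda\|_K^2=\sum_i\frac{\lambda c_i^2}{\sigma_i+\lambda}\le2\psi(\lambda).\tag{2.5}$$

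The first lemma bounds a weighted $L^2$ norm in spectral terms. By (2.1), its hypothesis always holds with $\alpha=1$.

**Lemma 2.1.** *Suppose that $\sum_i\sigma_i^\alpha e_i^2\le1$ almost everywhere, where $0<\alpha\le1$. For bounded measurable $\ell\ge0$ put*
$$\Omega(t)=\sup\Big\{\int w\ell\,d\rho_X:\ 0\le w\le1,\ \int w\,d\rho_X=t\Big\},\qquad 0<t\le1 .$$
*Then every $f=\sum a_ie_i\in\overline{\mathcal H_K}$ satisfies*
$$\int f^2\ell\,d\rho_X\le2\sum_ia_i^2\,\frac{\Omega(\sigma_i^\alpha)}{\sigma_i^\alpha}.$$

*Proof.* Let $S$ have probability $s>0$. Split $f=f'+f''$, where $f'$ contains the terms with $\sigma_i^\alpha>s$. By Cauchy–Schwarz, $|f'|^2\le\sum_{\sigma_i^\alpha>s}a_i^2/\sigma_i^\alpha$ almost everywhere. Therefore
$$\int_Sf^2d\rho_X\le2s\|f'\|_\infty^2+2\|f''\|_\rho^2\le2\sum_i\frac{a_i^2}{\sigma_i^\alpha}\min\{\sigma_i^\alpha,s\}.$$
Apply this to $S=\{\ell>b\}$ and integrate over $b>0$. It remains to check that
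$$\int_0^\infty\min\{t,\rho_X(\ell>b)\}\,db\le\Omega(t).$$

Choose $b_t$ with $\rho_X(\ell>b_t)\le t\le\rho_X(\ell\ge b_t)$. Let $w=1$ on $\{\ell>b_t\}$ and $w=0$ on $\{\ell<b_t\}$. On $\{\ell=b_t\}$ let $w$ be a constant in $[0,1]$ for which $\int w\,d\rho_X=t$. Then $\int_{\{\ell>b\}}w\,d\rho_X=\min\{t,\rho_X(\ell>b)\}$ for every $b$. The integral in question therefore equals $\int w\ell\,d\rho_X$. □

Define the independent centered vectors $d_i$, their sum $\Delta$, and two derived quantities by
$$d_i=\frac{(y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda}m,\qquad\Delta=\sum_id_i,$$
$$Z=\|(T+\lambda)^{-1/2}\Delta\|_K,\qquad v=(T_{\mathbf x}+\lambda)^{-1}\Delta .$$
Then
$$\frac1m\sum_iy_iK_{x_i}=(T_{\mathbf x}+\lambda)(f_\lambda+v).\tag{2.6}$$

**Lemma 2.2.** *We have*
$$EZ^2\le\frac2m\Big(M^2\mathcal N(\lambda)+\int f_\lambda^2\ell_\lambda\,d\rho_X\Big)\le\frac{10W(\lambda)}m.$$

*Proof.* Independence gives $EZ^2\le m^{-1}\int(y-f_\lambda)^2\ell_\lambda\,d\rho$, and the first inequality follows.

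Now take $\ell=\ell_\lambda$ and $\alpha=1$ in Lemma 2.1. Applying (2.2) to $d\nu=t^{-1}w\,d\rho_X$ shows that
$$\Omega(t)\le\min\{\mathcal N(\lambda),\mathcal N_K^*(\lambda/t)\}.$$
The coefficients of $f_\lambda$ are at most $|c_i|$ in absolute value, so (2.4) yields $\int f_\lambda^2\ell_\lambda\,d\rho_X\le4W(\lambda)$. Finally, $t=1$ in the definition of $W$ gives $M^2\mathcal N(\lambda)\le W(\lambda)$. □

The next lemma is a stability argument in the manner of [5, 15, 16].

**Lemma 2.3.** *If $m\lambda\ge1$, then $E\|v\|_\rho^2\le104\,EZ^2$.*

*Proof.* Let $B\succeq\lambda I$ be a fixed bounded operator and let $x\sim\rho_X$. Since $\langle K_x,B^{-1}K_x\rangle_K\le m$, the Sherman–Morrison formula gives
$$E\Big(B+\frac{K_x\otimes K_x}m\Big)^{-1}\preceq B^{-1}-\frac{B^{-1}TB^{-1}}{2m}\preceq\Big(B+\frac T{2m}\Big)^{-1}.$$
Put $G_i=(\lambda+m^{-1}\sum_{j\ne i}K_{x_j}\otimes K_{x_j})^{-1}$. Apply the last inequality to one summand at a time, conditionally on the others. Since $T/m\preceq\lambda I$, we obtain
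$$EG_i\preceq\Big(\lambda+\frac{m-1}{2m}T\Big)^{-1}\preceq2(T+\lambda)^{-1}.$$
Let $q_i=\langle d_i,G_id_i\rangle_K$ and $q=\sum_iEq_i$. As $G_i$ and $d_i$ are independent, $q\le2EZ^2$.

The vector $v_i=G_i(\Delta-d_i)$ is independent of $(x_i,y_i)$, and
$$v-v_i=G_i\big(d_i-m^{-1}v(x_i)K_{x_i}\big).\tag{2.7}$$
Put $S=E\langle v,\Delta\rangle_K$, which is at least $m^{-1}\sum_iEv(x_i)^2$. Since $E\langle v_i,d_i\rangle_K=0$,
$$S=\sum_iE\langle v-v_i,d_i\rangle_K\le q+\sum_iE\frac{|v(x_i)|\sqrt{q_i}}{m\sqrt\lambda}\le q+\sqrt{qS}.$$
Thus $S\le3q$.

By (2.7), $\|v-v_i\|_K\le\sqrt{mq_i}+|v(x_i)|$. This norm bounds both $\|v-v_i\|_\rho$ and $|v(x_i)-v_i(x_i)|$. Also $E\|v_i\|_\rho^2=Ev_i(x_i)^2$. Minkowski's inequality, with $i$ uniformly distributed, now gives
$$(E\|v\|_\rho^2)^{1/2}\le\sqrt S+2(\sqrt q+\sqrt S)\le(3\sqrt3+2)\sqrt q\le\sqrt{52q}.\qquad\square$$

**Lemma 2.4.** (i) *If $\Lambda\ge1$ and $\ell_\lambda\le\Lambda$ almost everywhere, then with probability at least $1-8\Lambda e^{-m/(10\Lambda)}$,*
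$$T+\lambda\preceq2(T_{\mathbf x}+\lambda).\tag{2.8}$$

(ii) *With probability at least $1-e^{-m\lambda}$, we have $Z\le2EZ+13\sqrt{\psi(\lambda)}$.*

*Proof.* (i) We use the intrinsic Bernstein inequality [17, Theorem 7.7.1]; see [18] for the passage to Hilbert spaces. Let $Y_i$ be independent centered self-adjoint operators with $\|Y_i\|\le b$ and $\sum EY_i^2\preceq U$. For $s\ge\|U\|^{1/2}+b/3$, it states that
$$P\Big(\lambda_{\max}\Big(\sum Y_i\Big)\ge s\Big)\le4\frac{\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{s^2/2}{\|U\|+bs/3}\Big).$$

We may assume $m\ge9\Lambda$, since otherwise the claim is empty. Take
$$Y_i=m^{-1}(T+\lambda)^{-1/2}(T-K_{x_i}\otimes K_{x_i})(T+\lambda)^{-1/2},\qquad b=\Lambda/m .$$
Then $\sum EY_i^2\preceq bT(T+\lambda)^{-1}$. Let $U$ be this operator with its largest eigenvalue raised to $b$. Then $\operatorname{tr}U/\|U\|\le\mathcal N(\lambda)+1\le2\Lambda$, and $s=1/2$ gives (i).

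(ii) Let $\zeta_i$ be i.i.d. centered Hilbert space vectors with $\|\zeta_i\|\le b$ and $E\langle\zeta_i,u\rangle^2\le s^2$ for all unit vectors $u$. Bousquet's inequality [19] implies that the norm $Z$ of their average satisfies
$$Z\le2EZ+s\sqrt{2h/m}+4bh/(3m)$$
with probability at least $1-e^{-h}$.

By (2.5) and $M^2\le\psi(\lambda)/\lambda$, we have $|y-f_\lambda(x)|\le F:=3\sqrt{\psi(\lambda)/\lambda}$. Take $\zeta_i=m(T+\lambda)^{-1/2}d_i$, $s=F$, $b=2F/\sqrt\lambda$ and $h=m\lambda$. □

The last lemma supplies the points used in the lower bound.

**Lemma 2.5.** *Let $K_0$ be as in Example 1.4. There is $c>0$ such that, for every $N\ge1$, some points $u_0,\dots,u_N$ satisfy $(K_0(u_j,u_l))_{j,l}\succeq cN^{1-1/\beta}I$.*

*Proof.* Write $a_0\lambda^{-\beta}\le\mathcal N^*_{K_0}(\lambda)\le A_0\lambda^{-\beta}$, where necessarily $a_0\le1$. In this proof, eigenpairs refer to $K_0$ and a measure $\nu$ on $U$.

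From $i/2\le\mathcal N_\nu(\sigma_i)$ we get $\sigma_i\le(2A_0/i)^{1/\beta}$. With $k=4(N+1)$, it follows that
$$\mathcal N_\nu(\tau)\le k+\frac1\tau\sum_{i>k}\min\{\sigma_k,(2A_0/i)^{1/\beta}\}\le k+\frac{2A_0\,\sigma_k^{1-\beta}}{(1-\beta)\tau}.$$
Choose $\tau$ with $a_0\tau^{-\beta}=4k$, and then $\nu$ with $\mathcal N_\nu(\tau)\ge2k$. This gives $\sigma_k\ge c'k^{-1/\beta}$. By the law of large numbers for $T_\nu$, after halving $c'$ we may take $\nu$ uniform on a list of $n$ points $u_l$, with repetitions allowed.

The vectors $w_l=n^{-1/2}(e_i(u_l))_{i\le k}$ satisfy $\sum_lw_lw_l^\top=I_k$. By the restricted invertibility theorem of Spielman and Srivastava [20], any $n$ such vectors contain $k/4$ whose Gram matrix is at least $\frac k{4n}I$. Since $(K_0(u_j,u_l))\succeq n\sigma_k(\langle w_j,w_l\rangle)$, the kernel matrix of the selected points is at least $\frac14k\sigma_kI$. □

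## 3. Error Analysis

### 3.1. Upper Bounds

**Proposition 3.1.** *For any regularization, on the event (2.8),*
$$\|f_{\mathbf z}^\lambda-f^+\|_\rho\le2DZ+6D\sqrt{\psi(\lambda)}.$$
*For every sample, $\|f_{\mathbf z}^\lambda-f^+\|_\rho\le2DM/\lambda$.*

*Proof.* By (2.6),
$$f_{\mathbf z}^\lambda-f_\lambda=g_\lambda(T_{\mathbf x})(T_{\mathbf x}+\lambda)v+\big[\lambda g_\lambda(T_{\mathbf x})-(I-T_{\mathbf x}g_\lambda(T_{\mathbf x}))\big]f_\lambda .$$
Put $|f|_{\mathbf x}=\|(T_{\mathbf x}+\lambda)^{1/2}f\|_K$. Then (1.2) gives
$$|f_{\mathbf z}^\lambda-f_\lambda|_{\mathbf x}\le D|v|_{\mathbf x}+2D\sqrt\lambda\|f_\lambda\|_K .$$
On (2.8) we have $\|f\|_\rho\le\sqrt2|f|_{\mathbf x}$ and $|v|_{\mathbf x}\le\sqrt2Z$. The first claim now follows from (2.5). The second follows from $\|f_{\mathbf z}^\lambda\|_K\le DM/\lambda$ and $\|f^+\|_\rho\le M$. □

*Proof of Theorem 1.2.* For least squares regularization, $f_{\mathbf z}^\lambda=f_\lambda+v$. So (i) follows from (2.5) and Lemmas 2.2 and 2.3.

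For (ii), combine Proposition 3.1 with Lemmas 2.2 and 2.4, taking $\Lambda=1/\lambda\le m$. The probability of failure is at most $9me^{-m\lambda/10}\le\delta$. If $m\lambda\ge40\log(2m)$, we may take $\delta=m^{-3}$. The exceptional event then contributes at most $4D^2M^2/m\le4D^2\psi(\lambda)$ to the expectation. □

*Proof of the upper bounds in Theorem 1.6.* Put $t_\lambda=\lambda\mathfrak n(\lambda)^{1/\beta}\le1$. We bound the expression defining $W(\lambda)$ in three ranges.

- For $t\le\lambda$, it is at most $\psi(t)/\lambda\le V(\lambda)$.
- For $\lambda\le t\le t_\lambda$, it is at most $A(t/\lambda)^\beta\psi(t)/t\le AV(\lambda)$.
- For $t\ge t_\lambda$, it is at most $Q\mathfrak n(\lambda)\psi(t_\lambda)/t_\lambda\le QV(\lambda)$.

Thus $\mathcal B(\lambda_m)\le(1+\max\{A,Q\})\psi(\lambda_m)$, and Theorem 1.2 applies. □

### 3.2. Lower Bounds

We use a configuration in which bounded outputs on most of the space force $f^+$ to be large on a set of small probability.

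**Definition 3.2.** Let $0<p\le1/2$, $N\ge1$ and $0<\tau\le\mu\le1$. A *$(p,N,\mu,\tau)$-lever* consists of a finitely supported probability measure $\pi$, distinct points $x_1^\pm,\dots,x_N^\pm$ outside its support, and functions $\xi,\theta_\epsilon\in\mathcal H_K$, $\epsilon\in\{\pm1\}^N$, with the following properties.

(L1) $\xi^2=p$ on $\operatorname{supp}\pi$, $\xi(x_j^\pm)=\pm1$, and $\|\xi\|_K^2\le p/\mu$.

(L2) $\theta_\epsilon=0$ on $\operatorname{supp}\pi$, $\theta_\epsilon(x_j^\pm)=\epsilon_j$, and $\|\theta_\epsilon\|_K^2\le p/\tau$.

(L3) For all $f\in\mathcal H_K$ and all $j$, $\int f\xi\,d\pi=\frac p2\big(f(x_j^+)-f(x_j^-)\big)$.

Given a lever and a sample size $m$, define $a,\eta>0$ by
$$a^2p=\frac{\psi(\mu)}{12},\qquad\eta^2=\frac1{16}\min\Big\{\frac{\psi(\tau)}{\psi(\mu)},\frac N{mp}\Big\}\le\frac1{16}.$$
Let $\rho_\epsilon$ have marginal
$$(1-p)\pi+\frac pN\sum_{j=1}^N\Big(\frac{1+\eta\epsilon_j}2\delta_{x_j^+}+\frac{1-\eta\epsilon_j}2\delta_{x_j^-}\Big).\tag{3.1}$$
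Its output is $y=0$ at the points $x_j^\pm$, and
$$y=a\Big(1+\frac{1-\eta^2}{1-p}\Big)\xi(x)\quad\text{on }\operatorname{supp}\pi .$$
Thus $y$ is a deterministic function of $x$, the same for all $\epsilon$. Only the marginal is unknown.

**Proposition 3.3.** *Every $\rho_\epsilon$ satisfies $|y|\le M$ and (1.3). For every estimator $\hat f$,*
$$\max_\epsilon E_{\rho_\epsilon}\|\hat f-f^+\|_{\rho_\epsilon}^2\ge\frac1{3072}\min\Big\{\psi(\tau),\frac{N\psi(\mu)}{mp}\Big\}.$$

*Proof.* First, $|y|\le3a\sqrt p\le M$. We claim that
$$f^+=a(\xi-\eta\theta_\epsilon).\tag{3.2}$$
For a partially linear kernel, this is the familiar partialling-out formula [21]. In general, the right side of (3.2) lies in $\mathcal H_K$, and for every $f\in\mathcal H_K$ a direct computation gives
$$E\big[(y-a\xi+a\eta\theta_\epsilon)f\big]=a(1-\eta^2)\Big[\int f\xi\,d\pi-\frac p{2N}\sum_j\big(f(x_j^+)-f(x_j^-)\big)\Big].$$
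This vanishes by (L3), which proves (3.2).

Next put $|f|_\psi^2=\sum_i\langle f,e_i\rangle_\rho^2/\psi(\sigma_i)$, computed for $\rho=\rho_\epsilon$. By (2.1) and (2.3),
$$|f|_\psi^2\le\frac{\|f\|_\rho^2+s\|f\|_K^2}{\psi(s)},\qquad0<s\le1 .$$
We have $\|\xi\|_\rho^2\le2p$ and $\|\theta_\epsilon\|_\rho^2=p$. Taking $s=\mu$ and $s=\tau$, respectively, we obtain
$$|a\xi|_\psi^2\le\frac{3a^2p}{\psi(\mu)}=\frac14,\qquad|a\eta\theta_\epsilon|_\psi^2\le\frac{2a^2\eta^2p}{\psi(\tau)}\le\frac14 .$$
Hence $|f^+|_\psi\le1$. Since $\psi\le R^2\varphi^2$, this gives (1.3).

We finish with Assouad's argument [22]. Put $\hat\epsilon_j=1$ if $\hat f(x_j^+)\le a$, and $\hat\epsilon_j=-1$ otherwise. By (3.2), $\hat\epsilon_j\ne\epsilon_j$ implies $|\hat f(x_j^+)-f^+(x_j^+)|\ge a\eta$. The point $x_j^+$ has mass at least $p/(4N)$. If $\mathrm{Err}$ denotes the fraction of wrong signs, then
$$\|\hat f-f^+\|_\rho^2\ge\frac{a^2\eta^2p}4\,\mathrm{Err}=\frac{\mathrm{Err}}{768}\min\Big\{\psi(\tau),\frac{N\psi(\mu)}{mp}\Big\}.\tag{3.3}$$

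If $\epsilon$ and $\epsilon'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
$$\frac{mp}N\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3mp\eta^2}N\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniformly random $\epsilon$, each sign is therefore wrong with probability at least $1/4$. Averaging (3.3) completes the proof. □

**Proposition 3.4.** *For each kernel in Examples 1.3–1.5, the constant $A$ can be enlarged so that the following holds. For all integers $J\ge2$ and $N\ge1$, there is a lever with*
$$p=J^{-2},\qquad\mu=p/A,\qquad\tau=p/(AN^{1/\beta}).$$
*In Examples 1.3 and 1.4, the measure $\pi$ has two atoms.*

*Proof.* In Example 1.3 we construct a lever whenever $\mu+N\tau\le p$, so $A=2$ suffices. Take orthonormal vectors $b_0,\dots,b_N$. Let $\pi$ be uniform on $\pm\sqrt\mu\,b_0$, and put
$$x_j^\pm=\frac{\pm\sqrt\mu\,b_0+\sqrt{N\tau}\,b_j}{\sqrt p},\qquad\xi=\sqrt{\frac p\mu}\langle\cdot,b_0\rangle,\qquad\theta_\epsilon=\sqrt{\frac p{N\tau}}\sum_j\epsilon_j\langle\cdot,b_j\rangle.\tag{3.4}$$
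Properties (L1)–(L3) follow by substitution.

In Example 1.4, take the points of Lemma 2.5. Let $\pi$ be uniform on $(\pm\sqrt p,u_0)$, and put $x_j^\pm=(\pm1,u_j)$ and $\xi(t,u)=t$. Let $\theta_\epsilon(u)$ be the minimal norm interpolant in $\mathcal H_{K_0}$ of the values $0,\epsilon_1,\dots,\epsilon_N$. Its squared norm is $O(N^{1/\beta})$ by Lemma 2.5. Every $f\in\mathcal H_K$ has the form $bt+g(u)$, and both sides of (L3) equal $bp$.

In Example 1.5, put $t_i=-1+(2i-1)/J$ for $1\le i\le J$. Let $\pi$ be uniform on the $2J$ points $(t_i\pm1/J,\,t_i/4)$. Fix a smooth function $\zeta$ with $\zeta(u)=4u$ on $[-1/4,1/4]$ and $\zeta=0$ on $[1/2,1]$. Put
$$\xi(t,u)=t-\zeta(u),\qquad u_j=\frac12+\frac{2j-1}{4N},\qquad x_j^\pm=(\pm1,u_j).$$
Let $\theta_\epsilon(u)=\sum_j\epsilon_j\phi(4N(u-u_j))$, where $\phi$ is smooth, supported in $(-1,1)$, and $\phi(0)=1$. Its $H^s$ norm is $O(N^s)$, directly for integer $s$ and by interpolation otherwise. For $f=f_1(t)+f_2(u)$, a telescoping sum gives (L3):
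$$\int f\xi\,d\pi=\frac1{2J^2}\sum_i\big(f_1(t_i+1/J)-f_1(t_i-1/J)\big)=\frac p2\big(f_1(1)-f_1(-1)\big).\qquad\square$$

*Proof of the lower bound in Theorem 1.6.* Let $\lambda=\lambda_m$, and let $t_*$ attain the maximum in (1.6). Put $N=\lfloor(t_*/\lambda)^\beta\rfloor$, so that $1\le N\le\mathfrak n(\lambda)$. With $c_0=\frac14A^{-1/\beta}$, choose an integer $J\ge2$ such that
$$c_0t_*/4\le p=J^{-2}\le c_0t_* .$$
Take the lever of Proposition 3.4.

We check (1.5), which is automatic in Example 1.5. In the other examples $\pi$ has two atoms. By (L3), the vectors $K_{x_j^\pm}$ span a space of dimension at most $N+1$. Applying (2.2) to the two parts of (3.1) gives
$$\mathcal N(\sigma)\le3+\min\{N,A(p/\sigma)^\beta\}.$$
For $\sigma\le\lambda$ we have $N\le\mathfrak n(\sigma)$. For $\lambda\le\sigma\le1$ we have
$$A(p/\sigma)^\beta\le(t_*/\sigma)^\beta\le\lambda^\beta\mathfrak n(\lambda)\sigma^{-\beta}\le\mathfrak n(\sigma).$$
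Thus $\mathcal N\le4\mathfrak n$, and every $\rho_\epsilon$ belongs to $\mathcal P$.

Finally, $\tau\ge c_0\lambda/(4A)$ and $\mu\le t_*$. The monotonicity of $\psi(t)$ and $\psi(t)/t$ gives
$$\psi(\tau)\ge\frac{c_0}{4A}\psi(\lambda),\qquad\frac{N\psi(\mu)}{mp}=\frac N{Am}\,\frac{\psi(\mu)}\mu\ge\frac{V(\lambda)}{2Am}=\frac{\psi(\lambda)}{2A}.$$
Proposition 3.3 completes the proof. □

## 4. Learning Rates

Throughout this section, $\varphi(t)=t^r$ with $0<r\le1/2$, and $\mathfrak n(\lambda)=\lambda^{-\gamma}$ with $0<\gamma\le\beta$. Constants may now depend on all parameters except $m$.

### 4.1. Polynomial Prior and Capacity Conditions

**Corollary 4.1.** *For the kernels of Examples 1.3–1.5, with $\gamma=\beta$ in Example 1.5,*
$$\mathcal R_m(\mathcal P)\asymp m^{-2r/\omega},\qquad\omega=1+\frac\gamma\beta(2r+\beta-1)_+ .$$
*Least squares regularization with $\lambda=m^{-1/\omega}$ attains this rate for every kernel of order $\beta$. Every regularization attains it if $\omega>1$, and attains it up to a factor $(\log m)^{2r}$ if $\omega=1$.*

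*Proof.* Since $\psi(t)\asymp t^{2r}$,
$$V(\lambda)\asymp\lambda^{-\beta}\max_{\lambda\le t\le\lambda^{1-\gamma/\beta}}t^{2r+\beta-1}=\lambda^{2r-\omega}.$$
Hence $\lambda_m\asymp m^{-1/\omega}$. Apply Theorems 1.2 and 1.6, together with the bound $W\le\max\{A,Q\}V$ from Section 3.1. For a general regularization and $\omega=1$, take $\lambda=40\log(2m)/m$. □

Three cases deserve comment.

(a) For $\beta=1$ the rate is
$$m^{-2r/(1+2r\gamma)}.$$
When $r<1/2$ and $\gamma<1$, this improves on the leave-one-out rate $m^{-2r/(1+2r)}$. It also improves on $m^{-2r/(1+\gamma)}$, which results from replacing $f_\lambda$ by its uniform bound in Lemma 2.2.

(b) If $r<1/2$, $\gamma<\beta$ and $2r+\beta>1$, then
$$\omega=2r+\gamma+(1-2r)(1-\gamma/\beta)>\max\{1,2r+\gamma\}.$$
In this range, no estimator achieves the rate of [11] once (1.4) is dropped. This already happens for partially linear Sobolev kernels.

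(c) If $\gamma=\beta$, the rate is $m^{-2r/\max\{1,2r+\beta\}}$. Here the exponent of [11] remains valid without (1.4), and it is optimal on both sides of $2r+\beta=1$. In particular, it is the exact exponent for learning the best additive approximation under an arbitrary marginal.

### 4.2. Rates under an Embedding Condition

The results of [7, 8] use the embedding condition
$$\sum_i\sigma_i^\alpha e_i(x)^2\le1\quad\text{almost everywhere},\tag{4.1}$$
whose constant we have normalized by scaling the kernel. When $f_\rho=f^+$, it yields the classical rate for $2r>\alpha-\gamma$, even if $f_\rho$ is unbounded [8]. The rate for the projection is different.

**Theorem 4.2.** *Let $\max\{2r,\gamma\}\le\alpha\le1$ and $\omega=\alpha+2r\gamma/\alpha$. Let $\mathcal P_\alpha$ consist of the $\rho\in\mathcal P$ that satisfy (4.1). For every kernel and every regularization, the choice $\lambda=m^{-1/\omega}$ has risk $O(m^{-2r/\omega})$ on $\mathcal P_\alpha$. In Example 1.3,*
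$$\mathcal R_m(\mathcal P_\alpha)\asymp m^{-2r/\omega}\qquad(m\to\infty).$$

Since $\omega-(2r+\gamma)=(\alpha-2r)(\alpha-\gamma)/\alpha$, this is the classical rate exactly when $\alpha=\max\{2r,\gamma\}$.

*Proof.* Almost everywhere,
$$\ell_\lambda=\sum_i\frac{\sigma_i}{\sigma_i+\lambda}e_i^2\le\lambda^{-\alpha}.$$
For $\ell=\ell_\lambda$ in Lemma 2.1 we therefore have
$$\Omega(t)\le\min\{t\lambda^{-\alpha},Q\lambda^{-\gamma}\}\le Q\,(t\lambda^{-\alpha})^{1-2r/\alpha}\lambda^{-2r\gamma/\alpha}.$$
That lemma and (1.3) give $\int f_\lambda^2\ell_\lambda\,d\rho_X\le2QR^2\lambda^{2r-\omega}$. Since $\omega\ge2r+\gamma$, Lemma 2.2 gives $EZ^2=O(\lambda^{2r})$.

Apply Proposition 3.1 and Lemma 2.4(i) with $\Lambda=\lambda^{-\alpha}$. The ratio $m/\Lambda$ is a positive power of $m$, so the complement of (2.8) contributes less than any negative power of $m$. This proves the upper bound.

For the lower bound, let $m$ be large. Use the lever (3.4) with
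$$\tau=\lambda=m^{-1/\omega},\qquad N=\lfloor\lambda^{-\gamma}/8\rfloor,\qquad\mu=N^{1/\alpha}\lambda,\qquad p=4N\lambda^\alpha .$$
Then $p\le1/2$ and $\mu+N\tau\le\mu^\alpha+N\tau^\alpha=p/2$.

Let $T_0=\operatorname{diag}(\mu,\tau,\dots,\tau)$ on the span of $b_0,\dots,b_N$. By (3.1),
$$\langle w,Tw\rangle=(2-p)\mu w_0^2+\tau\sum_{j\ge1}w_j^2+2\eta\sqrt{\mu\tau/N}\,w_0\sum_{j\ge1}\epsilon_jw_j .$$
The last term is at most $\eta\langle w,T_0w\rangle$ in absolute value, so $\frac12T_0\preceq T\preceq3T_0$. By the Löwner–Heinz inequality, every support point satisfies
$$\sum_i\sigma_i^\alpha e_i(x)^2=\langle x,T^{\alpha-1}x\rangle\le2\langle x,T_0^{\alpha-1}x\rangle\le\frac{2(\mu^\alpha+N\tau^\alpha)}p=1 .$$
Also $\mathcal N(\sigma)\le1+N\min\{1,3\lambda/\sigma\}\le2\sigma^{-\gamma}$ for $\sigma\le1$. Thus $\rho_\epsilon\in\mathcal P_\alpha$. Finally,
$$\frac{N\psi(\mu)}{mp}\asymp\frac{\lambda^{2r-\omega}}m=\lambda^{2r}\asymp\psi(\tau),$$
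and Proposition 3.3 applies. □

### 4.3. A Single Distribution

The distributions above depend on $m$. The slower exponent also occurs for a fixed distribution and a Mercer kernel on a compact space.

**Theorem 4.3.** *Let $\delta_m>0$ tend to $0$. There is a compact subset $X$ of the unit ball of $\ell^2$ with the following property for the linear kernel. For every sequence of estimators $\hat f_m$, some $\rho\in\mathcal P$ satisfies*
$$\limsup_{m\to\infty}\ \delta_m^{-1}\,m^{2r/(1+2r\gamma)}\,E\|\hat f_m-f^+\|_\rho^2=\infty .$$

*Proof.* For $k\ge1$ put $w_k=2^{-k}$ and $s_k=2^{-k/\gamma}$. Choose increasing $m_k$ with $\delta_{m_k}\le w_k(w_ks_k)^{2r}/k$.

For each $k$, take the family used in Theorem 1.6 for Example 1.3 and sample size $m_k$. Place these families in mutually orthogonal subspaces. In the $k$th family, multiply the inputs by $\sqrt{s_k}$ and the outputs by $(w_ks_k)^r$. The supports are finite and disjoint, and their union with $\{0\}$ is a compact set $X$.

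Given a sign vector for each block, let $\rho$ be the mixture of the corresponding distributions with weights $w_k$. The operator $L_K$ is the direct sum of the original operators multiplied by $w_ks_k$. On block $k$, the function $f^+$ is $(w_ks_k)^r$ times the original projection. Therefore
$$\|L_K^{-r}f^+\|_\rho^2\le\sum_kw_kR^2=R^2,\qquad\mathcal N(\lambda)\le Q\lambda^{-\gamma}\sum_k(w_ks_k)^\gamma\le Q\lambda^{-\gamma}.$$
Here the capacity bound of each block extends to $\lambda>1$ because $\mathcal N(\lambda)\le1/\lambda$. Thus $\rho\in\mathcal P$.

Choose all signs independently and uniformly. Let $\mathrm{Err}_k$ be the fraction of signs in block $k$ decoded wrongly from $\hat f_{m_k}$, averaged over the sample. Mixing multiplies the divergence in Proposition 3.3 by $w_k\le1$, so $\mathrm{Err}_k$ has mean at least $1/4$. Since $\mathrm{Err}_k\le1$, Fatou's lemma gives a choice of signs with $\limsup_k\mathrm{Err}_k\ge1/4$. By (3.3), the risk at $m_k$ is at least
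$$c\,w_k(w_ks_k)^{2r}m_k^{-2r/(1+2r\gamma)}\mathrm{Err}_k\ge c\,k\,\delta_{m_k}m_k^{-2r/(1+2r\gamma)}\mathrm{Err}_k .\qquad\square$$

### 4.4. Comparison with Unrestricted Prediction

By (1.1), our lower bounds apply to the excess risk $\mathcal E(\hat f)-\mathcal E(f^+)$ of every algorithm with values in $\mathcal H_K$. Predictors outside that space can do better, as in [15, 23, 24]. We recall the argument for the regularized Forster–Warmuth predictor.

Add the test point to the sample. Let $\mathbb K$ be the resulting kernel matrix, $H=\mathbb K(\mathbb K+(m+1)\lambda)^{-1}$ and $h_i=H_{ii}$. The prediction at the $i$th point from the other outputs is $\hat y_i=(1-h_i)\sum_{j\ne i}H_{ij}y_j$. With $\chi=\mathbf y-H\mathbf y$, Cauchy–Schwarz gives
$$(y_i-\hat y_i)^2=\big(h_i(2-h_i)y_i+(1-h_i)\chi_i\big)^2\le2M^2h_i+\chi_i^2 .$$
The average of the $\chi_i^2$ is at most the regularized empirical risk of $f_\lambda$, and $E\operatorname{tr}H\le\mathcal N(\lambda)$ by concavity. By exchangeability and (2.5), the expected excess risk is at most
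$$2\psi(\lambda)+\frac{2M^2\mathcal N(\lambda)}{m+1}.$$
A suitable $\lambda$ makes this $O(m^{-2r/(2r+\gamma)})$.

Thus, in Example 1.3 with $r<1/2$ and $\gamma<1$, predicting as well as $f^+$ is polynomially easier than estimating $f^+$. Spectral algorithms are optimal for the estimation problem. Our lower bounds rely on the relation (L3), which fails for universal kernels, and we make no optimality claim for those kernels.
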